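# Critical Growth and Pontryagin's Principles for Control Problems Governed by Dissipative Parabolic Systems with Diagonal Diffusion.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider control problems for semilinear parabolic systems in dimension $N\ge2$. The components diffuse with different constant coefficients, and the nonlinearities satisfy a sign condition. We determine the exact growth of the distributed nonlinearity which guarantees bounded states. It is governed by a number $\gamma\in[0,1[$, defined through the best constant in an inequality lying between those of Heisenberg and Hardy. Terms of degree $1+\kappa$ with bounded coefficients are admissible if and only if $\gamma\kappa<2$. If the coefficient is a control in $L^q$, $N/2+1<q<\infty$, the condition becomes $(N+2)/q+\gamma\kappa\le2$. Necessity is shown for the Laplacian with bounded Neumann data. Under these conditions, and a sufficient growth condition on the boundary term, we prove Pontryagin's principles for distributed, boundary and initial controls.

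**Keywords.** Optimal control, reaction-diffusion systems, critical exponent, blow-up, Pontryagin's minimum principle, unbounded controls.

## 1 Introduction.

This paper deals with the control of the system $\partial_ty+DAy+f(x,t,y,u)=0$, completed by a nonlinear boundary condition. The state has $m$ components, $A$ is a scalar elliptic operator and $D=\mathrm{diag}(d_1,\dots,d_m)$. For $m=1$, Raymond and Zidani [17] proved that a one-sided bound on the nonlinear terms makes the state bounded, whatever their growth. Their distributed and boundary controls belong to $L^q$ and $L^r$, with $q>N/2+1$ and $r>N+1$, and their Pontryagin principles rest on this estimate. Its proof uses a comparison principle, which is lost for systems.

We show that, for systems, the condition $(N+2)/q<2$ must be replaced by
$$\frac{N+2}{q}+\gamma\kappa\le2,$$
where $1+\kappa$ is the degree of the terms multiplied by the control. The number $\gamma$ is given by a variational formula. It depends only on $N$ and on the ratio of the extreme $d_i$, and it vanishes exactly when the $d_i$ are equal. Beyond this threshold the state may blow up, even if $f$ is the gradient of a convex function of $y$. For bounded coefficients the critical degree is $1+2/\gamma$, and it cannot be raised by requiring $f$ to depend only on $y$. This degree is larger than $3$ in every dimension, and it tends to $3$ when the ratio tends to infinity.

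Systems satisfying $f(y)\cdot y\ge-C$ form a standard class in the theory of attractors [6]. The energy estimate gives bounded solutions for degrees less than $1+4/N$, which excludes cubic terms when $N=3$. Little is known in general above this value (see the introduction of [14], where more general matrices $D$ are allowed). The $L^s$ estimates available for suitable $s>2$ (see [7]) enlarge the range, but for fixed $D$ the degree so obtained tends to $1$ as $N\to\infty$. In optimal control, bounds have been derived from the structure of particular models [4], [5].

The closest results concern nonnegative solutions of systems with control of the mass. There, quadratic and slightly superquadratic terms give bounded solutions [13], [3], [18], [9] (see also [2]), while Pierre and Schmitt [15], [16] constructed superquadratic examples of blow-up. Our limiting degree $3$ is the counterpart of that threshold for the variables $y_i^2$. To our knowledge, the exact exponent for given diffusion coefficients was not known in the class studied here.

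A single variational problem gives both halves of the result. In Section 3 its minimizer provides a weight, which takes the place of the backward Gaussian in monotonicity formulas such as that of [10]. We handle this weight by Davies' method [8]. In Section 4 the same minimizer provides a self-similar solution, whose exponent is anomalous in the sense of [12]. As in [15], the nonlinearity is then read off from the solution. In Section 5 we derive the Pontryagin principles by the method of [17].

## 2 Setting of the problem. Main results.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set of class $C^{2,\beta}$, $\beta>0$, with boundary $\Gamma$. Let $Ay=-\sum_{j,k}\partial_j(a_{jk}\partial_ky)$, where the matrix $a=(a_{jk})$ is symmetric, positive definite and of class $C^{1,\beta}$ on $\overline\Omega$. The operator $A$ and its conormal derivative act componentwise. We fix $D=\mathrm{diag}(d_1,\dots,d_m)$ with $d_i>0$, and finite exponents
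$$q>N/2+1,\qquad r>N+1 .$$

### 2.1 Notation.

We set $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, $d_-=\min d_i$, $d_+=\max d_i$ and
$$\delta_1=2-\frac{N+2}{q}>0,\qquad \delta_2=1-\frac{N+1}{r}>0 .$$
The space $W(0,T)$ consists of the $y\in L^2(0,T;H^1(\Omega))$ such that $\partial_ty\in L^2(0,T;H^1(\Omega)')$. The same notation is used for scalar and vector functions. We write $X=\{\varphi\in H^1(\mathbb R^N)\mid |x|\varphi\in L^2(\mathbb R^N)\}$. The letters $c$, $K$, $K_i$ stand for positive constants.

### 2.2 The exponent $\gamma$.

Let $\mu$ be the largest constant such that
$$\mu\int_{\mathbb R^N}|\zeta|^2\le\Big(\int_{\mathbb R^N}\sum_id_i|\nabla\zeta_i|^2\Big)^{1/2}\Big(\int_{\mathbb R^N}|x|^2\frac{|\zeta|^4}{D\zeta\cdot\zeta}\Big)^{1/2}\qquad\text{for all }\zeta\in X^m, \tag{1}$$
the quotient being zero where $\zeta=0$. We define
$$\gamma=\frac N2-\mu .$$
If $d_-=d_+$, then (1) is Heisenberg's inequality and $\mu=N/2$. At the other extreme, $\mu$ tends to the constant $(N-2)/2$ of Hardy's inequality.

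**Proposition 2.1** *The number $\gamma$ depends only on $N$ and $d_+/d_-$. It is zero if $d_-=d_+$, it belongs to $]0,1[$ if $d_-<d_+$, and it tends to $1$ as $d_+/d_-\to\infty$.*

### 2.3 State system.

The state satisfies
$$\frac{\partial y}{\partial t}+DAy+f(x,t,y,u)=0\ \text{ in }Q,\qquad D\frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega. \tag{2}$$
The controls $u\in L^q(Q)$ and $v\in L^r(\Sigma)$ have values in finite dimensional spaces, and $w\in L^\infty(\Omega;\mathbb R^m)$. We fix nonnegative functions $M_1\in L^q(Q)$, $M_2\in L^r(\Sigma)$, a constant $m_1\ge0$ and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$. We write
$$\Lambda_1=M_1(x,t)+m_1|u|,\qquad\Lambda_2=M_2(s,t)+m_1|v| .$$

(A1) - The function $f$ is measurable in $(x,t)$, continuous in $(y,u)$, of class $C^1$ in $y$, and
$$|f|+|f'_y|\le\Lambda_1\,\eta(|y|),\qquad f\cdot y\ge-\Lambda_1(1+|y|^2).$$

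(A2) - The function $g$ is measurable in $(s,t)$, continuous in $(y,v)$, of class $C^1$ in $y$, and
$$|g|+|g'_y|\le\Lambda_2\,\eta(|y|),\qquad g\cdot y\ge-\Lambda_2(1+|y|^2).$$

(A3) - There are $\kappa_0,\kappa_1,\kappa_2\ge0$ such that, for $1\le i\le m$,
$$y_if_i\ge-m_1|y|^{2+\kappa_0}-\Lambda_1(1+|y|)^{2+\kappa_1},\qquad y_ig_i\ge-m_1|y|^{2+\kappa_0/2}-\Lambda_2(1+|y|)^{2+\kappa_2}.$$

**Theorem 2.1** *Suppose that (A1)-(A3) hold with*
$$\gamma\kappa_0<2,\qquad\frac{N+2}{q}+\gamma\kappa_1\le2,\qquad\frac{N+1}{r}+\gamma\kappa_2\le1. \tag{3}$$
*For every $(u,v,w)\in L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega)$, system (2) has a unique weak solution in $W(0,T)\cap L^\infty(Q)$. This solution is continuous on $\overline\Omega\times]0,T]$.*

*The solutions are uniformly bounded when $(u,v,w)$ ranges over a bounded set on which $|u|^q$ and $|v|^r$ are equi-integrable. If all the inequalities in (3) are strict, equi-integrability is not needed.*

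**Remark 2.1.** For $m=1$, (A3) follows from (A1)-(A2) with $\kappa_0=\kappa_1=\kappa_2=0$, and we recover the existence and uniqueness result of ([17], Theorem 3.1). For systems, (A3) puts no restriction on terms of $f_i$ or $g_i$ which have the sign of $y_i$, such as a Stefan-Boltzmann law. Since $\gamma<1$, the value $\kappa_0=2$ is always allowed.

The first two conditions in (3) cannot be weakened. For $y\in\mathbb R^2$ we put $y^\perp=(-y_2,y_1)$.

**Theorem 2.2** *Let $m=2$, $d_1<d_2$, $A=-\Delta$ and $g=-v$. In each of the following cases there are continuous bounded data $v$, $w$ for which (2) has no solution in $W(0,T)\cap L^\infty(Q)$.*

*a) $(N+2)/q+\gamma\kappa_1>2$, $u$ is a suitable element of $L^q(Q;\mathbb R^2)$, and*
$$f(y,u)=|u|^{-1-\kappa_1}\,|u\cdot y|^{\kappa_1}(u\cdot y)\,u,\qquad f(y,0)=0 .$$

*b) $\gamma\kappa_0=2$ and $f=\omega(x,t)|y|^{\kappa_0}y^\perp$, for a suitable $\omega\in L^\infty(Q)$.*

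*c) $\gamma\kappa_0>2$ and $f=f(y)$ is a suitable $C^1$ function, positively homogeneous of degree $1+\kappa_0$, with $f(y)\cdot y\ge c|y|^{2+\kappa_0}$.*

**Remark 2.2.** These functions satisfy (A1)-(A3), the exponents not mentioned being zero. Adding idle components gives examples for every $D$ with $d_-<d_+$. In case (a), $f(0,u)=0$ and $f'_y$ is symmetric and nonnegative. Thus Theorem 3.1 of [17] does not extend to systems with unequal diffusion coefficients without a growth condition. We do not claim that our growth conditions on $g$ are necessary.

### 2.4 The control problem and the minimum principles.

The cost functional is
$$J(y,u,v,w)=\int_QF(x,t,y,u)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega\ell(x,y(T),w)\,dx .$$

(A4) - The functions $F$, $G$, $\ell$ are measurable in the independent variables, continuous in the state and the control, and of class $C^1$ in $y$. For some integrable functions $M_3,M_4,M_5$,
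$$|F(x,t,0,u)|\le M_3+m_1|u|^q,\quad |G(s,t,0,v)|\le M_4+m_1|v|^r,\quad|\ell(x,0,w)|\le M_5\,\eta(|w|),$$
$$|F'_y|\le\Lambda_1\eta(|y|),\qquad|G'_y|\le\Lambda_2\eta(|y|),\qquad|\ell'_y|\le\eta(|y|+|w|).$$

Let $K_U$, $K_V$, $K_W$ be nonempty closed sets. Problem $(P)$ consists in minimizing $J$ over the $(u,v,w)\in L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega)$ with values in these sets, $y$ being the solution of (2). The Hamiltonians are
$$H_Q=F-p\cdot f,\qquad H_\Sigma=G-p\cdot g,\qquad H_\Omega=\ell+p\cdot w .$$

**Theorem 2.3** *Suppose that (A1)-(A4) and (3) hold.*

*a) If $(\bar y,\bar u,\bar v,\bar w)$ solves $(P)$, then the system*
$$-\frac{\partial p}{\partial t}+DAp+f'_y(\bar y,\bar u)^{\mathsf T}p=F'_y(\bar y,\bar u),\qquad D\frac{\partial p}{\partial n_A}+g'_y(\bar y,\bar v)^{\mathsf T}p=G'_y(\bar y,\bar v),\qquad p(T)=\ell'_y(\bar y(T),\bar w) \tag{4}$$
*has a unique solution $\bar p\in W(0,T)\cap L^\infty(Q)$, continuous on $\overline\Omega\times[0,T[$, and*
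$$H_Q(x,t,\bar y,\bar u,\bar p)=\min_{u\in K_U}H_Q(x,t,\bar y,u,\bar p)\quad\text{a.e. in }Q,$$
$$H_\Sigma(s,t,\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(s,t,\bar y,v,\bar p)\quad\text{a.e. on }\Sigma,$$
$$H_\Omega(x,\bar y(T),\bar w,\bar p(0))=\min_{w\in K_W}H_\Omega(x,\bar y(T),w,\bar p(0))\quad\text{a.e. in }\Omega.$$

*b) Suppose moreover that the inequalities (3) are strict, that $K_U,K_V,K_W$ are convex and that $K_W$ is bounded. Let $f,g$ be affine and $F,G,\ell$ be convex in the controls, with $F\ge c|u|^q-K$, $G\ge c|v|^r-K$ and $\ell\ge-K$. Then $(P)$ has a solution.*

## 3 Estimates for the state system.

### 3.1 Technical results for the variational problem.

Optimizing over dilations, we see that $\mu$ is the infimum of
$$E(\zeta)=\int_{\mathbb R^N}\Big(2\sum_id_i|\nabla\zeta_i|^2+\frac{|x|^2}{8}\frac{|\zeta|^4}{D\zeta\cdot\zeta}\Big)dx,\qquad\zeta\in X^m,\quad\|\zeta\|_2=1 .$$
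If only the $i$-th component is allowed to be nonzero, the infimum is $N/2$. It is then attained at a multiple of $e^{-|x|^2/(8d_i)}$.

**Lemma 3.1** *Let $m=2$ and $d_1<d_2$. Then $(N-2)/2<\mu<N/2$, and $E$ has a smooth radial minimizer $\zeta$ with positive components. Set*
$$b=\frac{|\zeta|^2}{D\zeta\cdot\zeta}\in\Big[\frac1{d_2},\frac1{d_1}\Big],\qquad V_d=\frac{|x|^2}{8}(2b-db^2).$$
*Then*
$$-2d_i\Delta\zeta_i+V_{d_i}\zeta_i=\mu\zeta_i\qquad(i=1,2), \tag{5}$$
$$\int_{\mathbb R^N}\big(2d|\nabla\varphi|^2+(V_d-\mu)\varphi^2\big)dx\ge0\qquad\text{for all }\varphi\in X,\ d\in[d_1,d_2]. \tag{6}$$

**Proof of Lemma 3.1.** We use the convexity of $E$ in the variables $\zeta_i^2$, a device familiar from [1].

a) A minimizing sequence is bounded in $X^2$, which is compactly imbedded in $L^2$. By weak lower semicontinuity and Fatou's lemma, there is a minimizer. Replace each $\zeta_i$ by the square root of the spherical mean of $\zeta_i^2$. The gradient terms do not increase. Neither does the last term, by Jensen's inequality for the convex function $(s,t)\mapsto s^2/t$. Hence there is a radial minimizer with nonnegative components.

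b) Let $\zeta$ be any such minimizer, and put $b=1/d_2$ where $\zeta=0$. The function $|\zeta|^4/(D\zeta\cdot\zeta)$ is of class $C^1$ on $\mathbb R^2$, with partial derivatives $2\zeta_i(2b-d_ib^2)$. The Euler equations are therefore (5). By the strong maximum principle, each $\zeta_i$ is either positive or identically zero. Thus $\zeta$ vanishes nowhere, and it is smooth by elliptic regularity.

Let $\varphi\in X$ and $s>0$. Define $\zeta^s$ by replacing $\zeta_i$ with $(\zeta_i^2+s\varphi^2)^{1/2}$, for one index $i$. We have
$$|\nabla\zeta^s_i|^2\le|\nabla\zeta_i|^2+s|\nabla\varphi|^2,\qquad E(\zeta^s)-E(\zeta)\ge s\mu\|\varphi\|_2^2 .$$
The derivative of $|\zeta^s|^4/(D\zeta^s\cdot\zeta^s)$ with respect to $s$ is bounded by $K\varphi^2$, and equals $(2b-d_ib^2)\varphi^2$ at $s=0$. Dividing by $s$ and letting $s\to0$, we obtain (6) for $d=d_i$. Since (6) is affine in $d$, it holds on $[d_1,d_2]$.

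c) We know that $\mu\le N/2$. In case of equality, a multiple of $(e^{-|x|^2/(8d_1)},0)$ would be a minimizer, and (b) would give (6) with $b=1/d_1$. But then $2b-d_2b^2<1/d_2$, and (6) fails for $d=d_2$ and $\varphi=e^{-|x|^2/(8d_2)}$. Hence $\mu<N/2$, and both components of $\zeta$ are positive.

d) We have $\mu=E(\zeta)>0$, which is the required lower bound if $N=2$. If $N\ge3$, we write
$$\int|\zeta|^2\le\Big(\int\frac{D\zeta\cdot\zeta}{|x|^2}\Big)^{1/2}\Big(\int|x|^2\frac{|\zeta|^4}{D\zeta\cdot\zeta}\Big)^{1/2}.$$
Hardy's inequality is strict for nonzero functions, and $\zeta$ gives equality in (1). It follows that $\mu>(N-2)/2$. □

**Proof of Proposition 2.1.** Let $d_-<d_+$. Denote by $\mu'$ and $b$ the constant and the function associated with $\mathrm{diag}(d_-,d_+)$. Clearly $\mu\le\mu'$. Conversely, apply (6) to each component of an arbitrary $\zeta\in X^m$ and add. Since
$$2b|\zeta|^2-b^2D\zeta\cdot\zeta\le\frac{|\zeta|^4}{D\zeta\cdot\zeta},$$
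we get $E(\zeta)\ge\mu'\|\zeta\|_2^2$. Thus $\mu=\mu'$. Moreover (1) is unchanged when $D$ is multiplied by a positive constant. With Lemma 3.1, this proves everything except the limit.

Take $d_+=1$ and $\zeta=(\varphi/|x|,s\varphi)$ in (1), with $0\ne\varphi\in C_c^\infty(\mathbb R^N\setminus\{0\})$. Letting $d_-\to0$ and then $s\to0$, we find
$$\limsup_{d_-\to0}\mu\le\frac{\|\nabla\varphi\|_2}{\|\varphi/|x|\|_2}.$$
The infimum of the right-hand side is $(N-2)/2$. □

We call a smooth function of $\rho=|x|$ *negligible* if, for some $c>0$, it is $O(e^{-c\rho^2})$ at infinity together with each of its derivatives. The next lemma is proved in Section 6.

**Lemma 3.2** *In the setting of Lemma 3.1, the ratio $\vartheta=\zeta_1/\zeta_2$ is a decreasing function of $\rho$. The functions $\vartheta$ and $b-1/d_2$ are negligible. The functions $\zeta_i'/\zeta_i$ and all their derivatives have at most polynomial growth.*

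For a general $D$, we denote by $b$ and $V_d$ the functions associated with $\mathrm{diag}(d_-,d_+)$. If $d_-=d_+$ we take $b=1/d_+$. In all cases (6) holds for $d\in[d_-,d_+]$. Since $b\to1/d_+$ at infinity, we also have
$$V_d(x)\ge c|x|^2-K\qquad\text{for }d\in[d_-,d_+]. \tag{7}$$
We define the radial function $\Psi$ by
$$\nabla\Psi(x)=\tfrac12\,b(x)\,x,\quad\Psi(0)=0,\qquad\text{so that}\qquad\frac{|x|^2}{4d_+}\le\Psi(x)\le\frac{|x|^2}{4d_-}. \tag{8}$$

We need a version of (6) in the half-spaces $\mathbb H_\lambda=\{x_N>-\lambda\}$, $0\le\lambda\le\infty$. Set $\nu(\lambda)=\min(\lambda,\lambda^{-2})$, with $\nu(0)=\nu(\infty)=0$, and
$$\mathcal Q(\varphi)=\int_{\mathbb H_\lambda}\big(2d|\nabla\varphi|^2+(V_d-\mu)\varphi^2\big),\qquad\|\varphi\|_*^2=\int_{\mathbb H_\lambda}\big(|\nabla\varphi|^2+(1+|x|^2)\varphi^2\big).$$

**Lemma 3.3** *There are $\sigma_0>0$ and $K$, depending only on $N$ and $D$, such that*
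$$\mathcal Q(\varphi)\ge\sigma\|\varphi\|_*^2-K(\sigma+\nu(\lambda))\|\varphi\|^2_{L^2(\mathbb H_\lambda)}$$
*whenever $0\le\sigma\le\sigma_0$, $0\le\lambda\le\infty$, $d\in[d_-,d_+]$ and $\|\varphi\|_*<\infty$.*

**Proof of Lemma 3.3.** We first show that
$$\mathcal Q(\varphi)\ge-K_1\nu(\lambda)\|\varphi\|_*^2. \tag{9}$$
For $\lambda=\infty$ this is (6). Let $\lambda<\infty$. The part of $\mathcal Q(\varphi)$ coming from $\mathbb H_0$ is nonnegative, by (6) and even reflection. By (7) and the trace inequality, the remaining strip contributes at least $-K\lambda\|\varphi\|_*^2$. This proves (9) for $\lambda$ in any bounded interval.

For large $\lambda$, choose $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $|\nabla\chi_j|\le K/\lambda$, supported respectively in $\{|x|<\lambda\}$ and $\{|x|>\lambda/2\}$. Then
$$\mathcal Q(\varphi)\ge\mathcal Q(\chi_1\varphi)+\mathcal Q(\chi_2\varphi)-K\lambda^{-2}\|\varphi\|_2^2 .$$
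The first term is nonnegative by (6), and the second by (7). This proves (9).

From (7) we also have $\mathcal Q(\varphi)\ge\sigma_0\|\varphi\|_*^2-K\|\varphi\|_2^2$ for some $\sigma_0>0$. Put $\theta=(\sigma+K_1\nu(\lambda))/\sigma_0$. If $\theta\ge1$, this inequality already implies the lemma. Otherwise we multiply it by $\theta$, multiply (9) by $1-\theta$, and add. □

### 3.2 A Morrey estimate.

The following proposition uses the sign conditions in (A1)-(A2), and not (A3).

**Proposition 3.1** *Assume (A1)-(A2). Let $y\in W(0,T')\cap L^\infty$ solve (2) on $]0,T'[$, with $T'\le T$. For $x_0\in\overline\Omega$, $0\le t_0\le T'$ and $0<R\le1$ we have*
$$R^{-N}\int_{\Omega\cap B(x_0,R)}|y(x,t_0)|^2dx\le C_1R^{-2\gamma}\,(1+\|w\|_\infty^2). \tag{10}$$
*The constant $C_1$ depends only on $\Omega,A,D,T,q,r$ and on a bound for $\|\Lambda_1\|_{L^q(Q)}+\|\Lambda_2\|_{L^r(\Sigma)}$.*

**Proof of Proposition 3.1.**

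a) We recall the interpolation inequalities
$$\|\varphi\|_{L^{2q'}(\Omega)}\le K\|\varphi\|_{H^1}^{\theta_1}\|\varphi\|_2^{1-\theta_1},\qquad\|\varphi\|_{L^{2r'}(\Gamma)}\le K\|\varphi\|_{H^1}^{\theta_2}\|\varphi\|_2^{1-\theta_2},$$
where $\theta_1=\frac N{2q}$ and $\theta_2=\frac12+\frac{N-1}{2r}$. By the inequalities of Hölder and Young, there is $e>0$ such that, for $0<\sigma\le1$,
$$\int_\Omega\Lambda_1(t)\varphi^2+\int_\Gamma\Lambda_2(t)\varphi^2\le\sigma\|\varphi\|_{H^1}^2+K\sigma^{-e}\pi(t)\|\varphi\|_2^2, \tag{11}$$
where
$$\pi(t)=\|\Lambda_1(t)\|_{L^q(\Omega)}^{2q/(2q-N)}+\|\Lambda_2(t)\|_{L^r(\Gamma)}^{2r/(r-N+1)} .$$
The two exponents are smaller than $q$ and $r$ respectively. Hence $\pi$ is bounded in $L^{1+\varepsilon}(0,T)$ for some $\varepsilon>0$. Testing (2) with $y$, and using (11) and Gronwall's lemma, we obtain
$$\|y(t)\|_2^2\le K(1+\|w\|_\infty^2)\qquad\text{for }0\le t\le T'. \tag{12}$$
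It is therefore enough to prove (10) for small $R$.

b) There is $R_0>0$ with the following property. For every $x_0\in\overline\Omega$ we can find $l\in[0,\infty]$ and a diffeomorphism $\Phi$ from $B(0,R_0)$ onto a neighbourhood of $x_0$, with constant Jacobian, such that
$$\Phi(0)=x_0,\qquad\Phi^{-1}(\Omega)=B(0,R_0)\cap\mathbb H_l,\qquad\Phi'(0)\Phi'(0)^{\mathsf T}=a(x_0).$$
The $C^2$ norms of $\Phi$ and $\Phi^{-1}$ are bounded independently of $x_0$. Far from $\Gamma$ we take an affine map and $l=\infty$. Near $\Gamma$ we compose an affine map with the shear which flattens a local graph of $\Gamma$.

We work in the variable $\xi=\Phi^{-1}(x)$. The matrix $a$ becomes a symmetric matrix $\tilde a$ with $|\tilde a(\xi)-I|\le K|\xi|$. The boundary integrals acquire a bounded positive density.

c) Put $\tau=t_0+R^2-t$. We consider the times $t\in[0,t_0]$ for which $\tau\le\tau_0$, where $\tau_0<\min(1,R_0^4)$ will be fixed below and $R^2<\tau_0$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. We set
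$$h_0=\tau^{-\mu/2}e^{-\Psi(\xi/\sqrt\tau)/2},\qquad h=\chi(\xi/\tau^{1/4})\,h_0,\qquad Y=hy,$$
$$\mathcal I(t)=\int_{\mathbb H_l}|Y|^2d\xi,\qquad\mathcal N(t)=\int_{\mathbb H_l}\Big(|\nabla Y|^2+\frac1\tau\Big(1+\frac{|\xi|^2}\tau\Big)|Y|^2\Big)d\xi .$$
By (8), with $b$ and $V_d$ evaluated at $\xi/\sqrt\tau$,
$$2\frac{\partial_th_0}{h_0}+2d\frac{|\nabla h_0|^2}{h_0^2}=\frac\mu\tau-\frac{|\xi|^2b}{4\tau^2}+\frac{d|\xi|^2b^2}{8\tau^2}=-\frac{V_d-\mu}{\tau}.$$
We test (2) with $2h^2y$ and use the identity
$$\tilde a\nabla y_i\cdot\nabla(h^2y_i)=\tilde a\nabla Y_i\cdot\nabla Y_i-y_i^2\,\tilde a\nabla h\cdot\nabla h .$$
The terms containing a derivative of $\chi$ are supported in $\{|\xi|\ge\tau^{1/4}/2\}$. There $h_0\le\tau^{-\mu/2}e^{-c/\sqrt\tau}$, so these terms are bounded by $K\|y(t)\|_2^2$. Replacing $\tilde a$ by $I$ in the other terms causes an error of at most $K\tau^{1/4}\mathcal N$. The sign conditions on $f$ and $g$ then give
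$$\begin{aligned}\mathcal I'\le{}&-\sum_i\int_{\mathbb H_l}\Big(2d_i|\nabla Y_i|^2+\frac{V_{d_i}-\mu}{\tau}Y_i^2\Big)+K\tau^{1/4}\mathcal N+K\|y(t)\|_2^2\\&+K\int_{\mathbb H_l}\Lambda_1(h^2+|Y|^2)+K\int_{\partial\mathbb H_l}\Lambda_2(h^2+|Y|^2).\end{aligned} \tag{13}$$

d) Fix $\delta\in]0,1/4]$ such that $\delta e<\varepsilon/(1+\varepsilon)$. We apply (11) to $Y$ with $\sigma=\tau^\delta$. The multiples of $\mathcal N$ in (13) then add up to at most $K_2\tau^\delta\mathcal N$. Choose $\tau_0$ so that $K_2\tau_0^\delta\le\sigma_0$. We absorb these terms by Lemma 3.3, applied in the variable $\xi/\sqrt\tau$ with $\sigma=K_2\tau^\delta$ and $\lambda=l/\sqrt\tau$. We obtain
$$\mathcal I'\le K\Big(\tau^{\delta-1}+\frac{\nu(l/\sqrt\tau)}{\tau}+\tau^{-\delta e}\pi(t)\Big)\mathcal I+K\Big(\|y(t)\|_2^2+\int_{\mathbb H_l}\Lambda_1h^2+\int_{\partial\mathbb H_l}\Lambda_2h^2\Big).$$
The coefficient of $\mathcal I$ has a bounded integral, by Hölder's inequality and because
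$$\int_0^\infty\nu(l/\sqrt\tau)\,\frac{d\tau}\tau\le3\qquad\text{for every }l\in[0,\infty].$$
Since $\mu\le N/2$, we have $h^2\le\tau^{-N/2}e^{-|\xi|^2/(4d_+\tau)}$. This function is bounded in $L^{q'}(\mathbb H_l\times]0,1[)$ and in $L^{r'}(\partial\mathbb H_l\times]0,1[)$, because $\delta_1,\delta_2>0$. By (12), the integral in time of the last bracket is thus at most $K(1+\|w\|_\infty^2)$.

Let $t_1=\max(0,t_0+R^2-\tau_0)$. Then $\mathcal I(t_1)\le K(1+\|w\|_\infty^2)$. Indeed, if $t_1=0$ we use $\int h^2\le K$, and if $t_1>0$ we use $h(t_1)\le K$ and (12). Gronwall's lemma gives $\mathcal I(t_0)\le K(1+\|w\|_\infty^2)$. For small $R$ we have $h(t_0)^2\ge cR^{-2\mu}$ on $\Phi^{-1}(B(x_0,R))$. As $2\mu=N-2\gamma$, this is (10). □

### 3.3 Existence and boundedness of the state.

Let $k(x,x',t)$ be the heat kernel of $A$ with the homogeneous conormal condition. It is continuous on $\overline\Omega\times\overline\Omega\times]0,\infty[$, its integral in $x'$ is $1$, and
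$$0\le k(x,x',t)\le Kt^{-N/2}e^{-c|x-x'|^2/t} \tag{14}$$
on bounded time intervals ([8], Chapter 3). Hence, for $d\in[d_-,d_+]$, $x\in\overline\Omega$ and $R\le2$, the function $(x',t)\mapsto k(x,x',dt)$ satisfies
$$\|k\|_{L^{q'}(\Omega\times]0,R^2[)}\le KR^{\delta_1},\qquad\|k\|_{L^{r'}(\Gamma\times]0,R^2[)}\le KR^{\delta_2}. \tag{15}$$
Consider the scalar equation
$$\frac{\partial z}{\partial t}+dAz=\phi\ \text{ in }Q,\qquad d\frac{\partial z}{\partial n_A}=\psi\ \text{ on }\Sigma,\qquad z(0)=z_0. \tag{16}$$
For $(\phi,\psi,z_0)\in L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega)$, its solution belongs to $W(0,T)\cap L^\infty(Q)$ and is continuous on $\overline\Omega\times]0,T]$. It is bounded in $L^\infty(Q)$ in terms of the norms of the data ([17], Proposition 3.3). Duhamel's formula and (15) give, for $R\le1$ and $R^2\le t\le T$,
$$\Big\|z(t)-\int_\Omega k(\cdot,x',dR^2)z(x',t-R^2)dx'\Big\|_\infty\le K\big(R^{\delta_1}\|\phi\|_q+R^{\delta_2}\|\psi\|_r\big). \tag{17}$$

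**Lemma 3.4** *Let $(z_j)$ be solutions of (16) with data bounded in $L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega)$. Then a subsequence converges weakly in $W(0,T)$, and uniformly on $\overline\Omega\times[\varepsilon,T]$ for every $\varepsilon>0$.*

**Proof of Lemma 3.4.** By (17) and the continuity of $k$, the set $\{z_j(t)\mid j\ge1,\ t\ge\varepsilon\}$ is relatively compact in $C(\overline\Omega)$. The energy estimate bounds $(z_j)$ in $W(0,T)$, so the maps $t\mapsto z_j(t)$ are equicontinuous in $H^1(\Omega)'$. On a compact subset of $C(\overline\Omega)$ the two norms are uniformly equivalent as metrics, and Ascoli's theorem applies. □

**Proof of Theorem 2.1.**

a) By (A1), (A2) and (17), the usual fixed point map is a contraction on a ball of bounded continuous functions on $\overline\Omega\times]0,T']$, if $T'$ is small. The time $T'$ depends on the controls only through $\|w\|_\infty$, $\|\Lambda_1\|_q$ and $\|\Lambda_2\|_r$. The same estimate gives uniqueness of bounded solutions. It remains to bound
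$$M=1+\sup_{\overline\Omega\times]0,T']}|y|$$
independently of $T'\le T$. If $\gamma=0$, it suffices to let $R\to0$ in (10). We now suppose that $\gamma>0$.

b) Let $x\in\Omega$, $0<t\le T'$, $0<R\le1$ and $t_1=\max(0,t-R^2)$. We test the $i$-th equation on $]t_1,t[$ with the function
$$(x',t')\mapsto2y_i(x',t')\,k(x,x',d_i(t+\varepsilon-t')).$$
We drop the nonnegative term containing $a\nabla y_i\cdot\nabla y_i$, use (A3) and (15), and let $\varepsilon\to0$. This gives
$$y_i(x,t)^2\le\int_\Omega k(x,x',d_i(t-t_1))\,y_i(x',t_1)^2dx'+KM^2B(R,M),$$
where
$$B(R,M)=R^2M^{\kappa_0}+RM^{\kappa_0/2}+\epsilon(R)\big(R^{\delta_1}M^{\kappa_1}+R^{\delta_2}M^{\kappa_2}\big).$$
Here $\epsilon(R)$ is the supremum of $\|\Lambda_1\|_{L^q(\Omega\times I)}+\|\Lambda_2\|_{L^r(\Gamma\times I)}$ over the intervals $I\subset]0,T[$ of length at most $R^2$.

If $t_1=0$, the integral is at most $\|w\|_\infty^2$. Otherwise $t-t_1=R^2$. Covering $\Omega$ by balls of radius $R$ and using (10) and (14), we see that the integral is at most $KR^{-2\gamma}$. Therefore
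$$M^2\le K_3R^{-2\gamma}+K_3M^2B(R,M)\qquad\text{for all }R\in]0,1].$$

c) If $M^2>2K_3$, define $R\in]0,1[$ by $K_3R^{-2\gamma}=M^2/2$. Then
$$1\le K_4\Big(R^{2-\gamma\kappa_0}+R^{1-\gamma\kappa_0/2}+\epsilon(R)\big(R^{\delta_1-\gamma\kappa_1}+R^{\delta_2-\gamma\kappa_2}\big)\Big).$$
The constants $K_3$, $K_4$ are uniform on bounded sets of controls. Since $\epsilon(R)\to0$, condition (3) shows that the right-hand side tends to $0$ with $R$. The convergence is uniform in both situations described in the theorem. Hence $R$ is bounded from below, and $M$ is bounded from above. □

## 4 Proof of Theorem 2.2.

### 4.1 Self-similar solutions.

In this section $m=2$ and $d_1<d_2$. We set
$$\Pi=(\mathbb R^N\times[0,\infty[)\setminus\{(0,0)\},\qquad Lz=-\partial_\tau z-D\Delta z .$$
We say that a function $z$ on $\Pi$ has degree $-\alpha$ if $z(\lambda x,\lambda^2\tau)=\lambda^{-\alpha}z(x,\tau)$ for all $\lambda>0$. It is then determined by its values on the compact set $\{|x|^2+\tau=1\}\cap\Pi$.

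**Proposition 4.1** *There is $z\in C^\infty(\Pi;\mathbb R^2)$, radial in $x$ and of degree $-\gamma$, such that $z_2>0$ and $z\cdot Lz=0$ on $\Pi$. For $\tau>0$ we have $z_1/z_2=\vartheta(|x|/\sqrt\tau)$.*

**Proof of Proposition 4.1.**

a) Let $\zeta$ be the minimizer of Lemma 3.1. For $\tau>0$ put
$$Z=e^{\Psi/2}\zeta,\qquad z(x,\tau)=\tau^{-\gamma/2}Z(x/\sqrt\tau).$$
Then $(Lz)_i=\tau^{-1-\gamma/2}(\mathcal L_iZ_i)(x/\sqrt\tau)$, where $\mathcal L_i=\frac\gamma2+\frac12x\cdot\nabla-d_i\Delta$. Using (8), we compute
$$e^{-\Psi/2}\mathcal L_iZ_i=\frac12\big(-2d_i\Delta\zeta_i+V_{d_i}\zeta_i\big)+\frac12(\gamma-d_i\Delta\Psi)\zeta_i+\frac12(1-d_ib)\,x\cdot\nabla\zeta_i .$$
With (5) and $\mu+\gamma=N/2$, this gives
$$Z_i\,\mathcal L_iZ_i=\frac14e^{\Psi}\,\mathrm{div}\big((1-d_ib)\zeta_i^2\,x\big). \tag{18}$$
By the definition of $b$, we have $\sum_i(1-d_ib)\zeta_i^2=0$. Hence $z\cdot Lz=0$ for $\tau>0$.

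b) We show that $\rho^\gamma Z_2(\rho)$ has a positive limit at infinity. By (18) and Lemma 3.2, $\mathcal L_2Z_2=e_0Z_2$ with $e_0$ negligible. The function $\sigma=Z_2'/Z_2=\zeta_2'/\zeta_2+\rho b/4$ has polynomial growth, as do its derivatives. It satisfies
$$\sigma'=P\sigma+\frac{\gamma}{2d_2}-\frac{e_0}{d_2},\qquad P=\frac{\rho}{2d_2}-\sigma-\frac{N-1}{\rho}.$$
By (5) and (7), $\rho^{N-1}\zeta_2'$ is increasing for large $\rho$. Since $\zeta_2\in L^2$, it follows that $\zeta_2'<0$ there. Thus $\sigma<\rho b/4$, and $P\ge\rho/(5d_2)$ for large $\rho$.

If a function $\varphi$ of polynomial growth satisfies $\varphi'=P\varphi+O(\rho^{-j})$ with $j\ge0$, integration from infinity gives $\varphi=O(\rho^{-j-1})$. Taking $\varphi=\sigma$, we get $\sigma=O(1/\rho)$, and so $P=\rho/(2d_2)+O(1/\rho)$. Then $\varphi=\sigma+\gamma/\rho$ satisfies $\varphi'=P\varphi+O(\rho^{-2})$. Hence $\sigma=-\gamma/\rho+O(\rho^{-3})$, which proves the claim.

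c) It follows that $Z_1=\vartheta Z_2$ and $\mathcal L_2Z_2$ are negligible. Therefore $z_1$ and $(Lz)_2$ extend smoothly to $\Pi$, with the value $0$ for $\tau=0$. By (b), $z_2$ is bounded near each point $(x,0)$ with $x\ne0$. The interior estimates for the heat equation, in the time variable $-\tau$, show that all its derivatives are bounded near such a point. Thus $z_2$ extends smoothly to $\Pi$, and $z_2(x,0)=c|x|^{-\gamma}>0$. □

Put $s=\tau/(|x|^2+\tau)\in[0,1]$. A smooth function of degree $0$ on $\Pi$ which is radial in $x$ is a smooth function of $s$. Near $s=0$ this is seen by taking $|x|=1$. Near $s=1$ we take $\tau=1$ and recall that a smooth radial function is a smooth function of $|x|^2$.

**Proposition 4.2** *Let $0<\alpha<\gamma$. There is $\hat z\in C^\infty(\Pi;\mathbb R^2)$, radial in $x$ and of degree $-\alpha$, such that $\hat z_2>0$ and $\hat z\cdot L\hat z<0$ on $\Pi$. Moreover $\hat z_1/\hat z_2$ has a positive derivative with respect to $s\in[0,1]$.*

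**Proof of Proposition 4.2.** By homogeneity, $|x\cdot\nabla(Dz\cdot z)|\le K_5|z|^2$ on $\Pi$. Set
$$\Theta=|x|^2+(2K_5+1)\tau,\qquad\theta=\frac{\gamma-\alpha}2,\qquad h=\Theta^\theta,\qquad\tilde z=hz .$$
Since $N\ge2$, we have $\Delta h\ge0$. Hence
$$\tilde z\cdot L\tilde z=-h\big(\partial_\tau h\,|z|^2+\Delta h\,Dz\cdot z+\nabla h\cdot\nabla(Dz\cdot z)\big)\le-\theta\,\Theta^{-1}|\tilde z|^2<0 .$$
By homogeneity and compactness, the strict inequality persists for $\hat z=(\tilde z_1+\varepsilon s\tilde z_2,\tilde z_2)$ if $\varepsilon>0$ is small. Finally $\hat z_1/\hat z_2=z_1/z_2+\varepsilon s$, and $z_1/z_2$ is nondecreasing in $s$ by Lemma 3.2. □

### 4.2 Construction of the nonlinearities.

Fix $x_0\in\Omega$. We regard functions on $\Pi$ as functions on $\overline Q\setminus\{(x_0,T)\}$ through the map $(x,t)\mapsto(x-x_0,T-t)$. Then $L$ becomes $\partial_t-D\Delta$. In each case we take $y=z$ or $y=\hat z$, together with $w=y(0)$ and $v=D\partial y/\partial n$. These data are continuous and bounded. The function $y$ is smooth for $t<T$ and unbounded near $(x_0,T)$.

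It suffices to arrange that $Ly+f=0$. Indeed, the uniqueness part of Theorem 2.1 uses only (A1)-(A2), so a bounded solution would coincide with $y$ for $t<T$.

a) Choose $\alpha\in]0,\gamma[$ such that $(N+2)/q+\alpha\kappa_1>2$, and let $y=\hat z$. The unit vector $e=-L\hat z/|L\hat z|$ satisfies $e\cdot\hat z>0$. Set
$$u=\frac{|L\hat z|}{(e\cdot\hat z)^{1+\kappa_1}}\,e .$$
Then $f(\hat z,u)=-L\hat z$. The function $u$ is continuous on $\Pi$ and has degree $\alpha\kappa_1-2$. Since $q(2-\alpha\kappa_1)<N+2$, it belongs to $L^q(Q)$.

b) Let $y=z$. As $z\cdot Lz=0$ and $z$ does not vanish, we can write $-Lz=\omega|z|^{\kappa_0}z^\perp$ with $\omega$ continuous on $\Pi$. Since $\gamma\kappa_0=2$, the function $\omega$ has degree $0$, and it is bounded.

c) Let $\alpha=2/\kappa_0<\gamma$ and $y=\hat z$. Write
$$-L\hat z=|\hat z|^{\kappa_0}(\omega_1\hat z+\omega_2\hat z^\perp).$$
The functions $\omega_1>0$ and $\omega_2$ are smooth, radial and of degree $0$, so they are smooth functions of $s$. By Proposition 4.2, $s$ is a smooth function of $\hat z/|\hat z|$, which ranges over a closed arc of the unit circle. We extend $\omega_1,\omega_2$ smoothly from this arc to the whole circle, keeping $\omega_1>0$. The function
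$$f(y)=|y|^{\kappa_0}\big(\omega_1(y/|y|)\,y+\omega_2(y/|y|)\,y^\perp\big),\qquad f(0)=0,$$
has the required properties. □

## 5 Proof of Theorem 2.3.

### 5.1 Variation of the cost functional.

After reversing time, Theorem 2.1 with $\kappa_0=\kappa_1=\kappa_2=0$ applies to linear systems whose coefficients and right-hand sides belong to $L^q(Q)$ and $L^r(\Sigma)$. This gives the existence, uniqueness and continuity of $\bar p$.

Let $(u,v,w)$ be admissible, with state $y$. Following ([17], Section 4.1), we set
$$\tilde f=\int_0^1f'_y(\cdot,\bar y+\theta(y-\bar y),u)\,d\theta,$$
and we define $\tilde g,\tilde F,\tilde G,\tilde\ell$ in the same way. Let $p$ solve (4) with these averages in place of the derivatives. Put $\delta f=f(\bar y,u)-f(\bar y,\bar u)$, and define $\delta g,\delta F,\delta G,\delta\ell$ likewise. The difference $z=y-\bar y$ satisfies
$$\frac{\partial z}{\partial t}+DAz+\tilde fz=-\delta f,\qquad D\frac{\partial z}{\partial n_A}+\tilde gz=-\delta g,\qquad z(0)=w-\bar w .$$
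We test this system with $p$, and the system for $p$ with $z$. Subtracting, we get
$$\int_Q\tilde F\cdot z+\int_\Sigma\tilde G\cdot z+\int_\Omega\tilde\ell\cdot z(T)=\int_\Omega p(0)\cdot(w-\bar w)-\int_Qp\cdot\delta f-\int_\Sigma p\cdot\delta g .$$
Consequently
$$J(y,u,v,w)-J(\bar y,\bar u,\bar v,\bar w)=\int_Q(\delta F-p\cdot\delta f)+\int_\Sigma(\delta G-p\cdot\delta g)+\int_\Omega\big(\delta\ell+p(0)\cdot(w-\bar w)\big). \tag{19}$$

### 5.2 The minimum principles.

We modify one of the three optimal controls by giving it a fixed admissible value on a ball $S_j$ of $Q$, $\Sigma$ or $\Omega$. The centre is fixed and the radius tends to $0$. Let $y_j$ and $p_j$ be the corresponding functions of Section 5.1.

The perturbed controls are dominated by fixed elements of $L^q$, $L^r$ and $L^\infty$. By Theorem 2.1, $(y_j)$ is bounded in $L^\infty(Q)$. By Lemma 3.4, a subsequence converges weakly in $W(0,T)$ and locally uniformly on $\overline\Omega\times]0,T]$. At almost every point, the perturbed controls coincide with the optimal ones for large $j$. By dominated convergence, the limit solves (2) with the controls $(\bar u,\bar v,\bar w)$. Hence the whole sequence converges to $\bar y$.

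The coefficients and data in the system for $p_j$ are dominated in the same way, and they converge almost everywhere to those of (4). The same argument shows that $p_j\to\bar p$ locally uniformly on $\overline\Omega\times[0,T[$.

Consider the distributed control, with the value $u\in K_U$. Take as centre a Lebesgue point $(x_0,t_0)\in Q$ of both $F(\bar y,u)-F(\bar y,\bar u)$ and $f(\bar y,u)-f(\bar y,\bar u)$. The left-hand side of (19) is nonnegative. Dividing by the measure of $S_j$ and passing to the limit, we find
$$H_Q(x_0,t_0,\bar y,u,\bar p)\ge H_Q(x_0,t_0,\bar y,\bar u,\bar p).$$
Outside one null set, this holds for all $u$ in a countable dense subset of $K_U$. By continuity it holds for all $u\in K_U$. The other two principles follow in the same way from the second and third integrals in (19). This proves (a).

### 5.3 Existence of optimal controls.

Under the assumptions of (b), a minimizing sequence $(u_j,v_j,w_j)$ is bounded. A subsequence converges weakly in $L^q(Q)\times L^r(\Sigma)\times L^2(\Omega)$ to an admissible triplet $(u,v,w)$. The states are uniformly bounded by Theorem 2.1, and we may suppose that they converge to some $y$ in the sense of Lemma 3.4.

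By (A1)-(A2), the coefficients of $u$ and $v$ in $f$ and $g$ are bounded when the state is bounded. Hence $f(y_j,u_j)\rightharpoonup f(y,u)$ in $L^q(Q)$ and $g(y_j,v_j)\rightharpoonup g(y,v)$ in $L^r(\Sigma)$. Thus $y$ is the state associated with $(u,v,w)$.

An integral functional whose Carathéodory integrand is bounded from below and convex in the control is lower semicontinuous for strong $L^1$ convergence of the states and weak $L^1$ convergence of the controls [11]. Therefore $(y,u,v,w)$ solves $(P)$. □

## 6 Appendix.

**Proof of Lemma 3.2.**

i) Equation (5) reads $\Delta\zeta_i=U_i\zeta_i$, where
$$U_i=\frac{\rho^2b-4\mu}{8d_i}-\frac{\rho^2b^2}{16},\qquad b=\frac{1+\vartheta^2}{d_2+d_1\vartheta^2}.$$
In particular $b$ is an increasing function of $\vartheta$, and $|U_i|\le K(1+\rho)^2$. Put $\lambda_i=\zeta_i'/\zeta_i$. Harnack's inequality and the interior gradient estimate, on balls of radius $1/(1+\rho)$, give
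$$|\lambda_i(\rho)|\le K(1+\rho). \tag{20}$$

ii) The function
$$\mathcal W=\rho^{N-1}(\zeta_2\zeta_1'-\zeta_1\zeta_2')=\rho^{N-1}\zeta_1\zeta_2\,\frac{\vartheta'}{\vartheta}$$
is integrable on $]0,\infty[$ and vanishes at $0$. Moreover
$$\mathcal W'=\frac18\Big(\frac1{d_1}-\frac1{d_2}\Big)\rho^{N-1}\zeta_1\zeta_2\,(\rho^2b-4\mu). \tag{21}$$
Thus $\mathcal W<0$ for small $\rho>0$. Suppose that $\mathcal W$ has a first positive zero $\rho_1$. Then $\mathcal W'(\rho_1)\ge0$, so $\rho^2b\ge4\mu$ at $\rho_1$. At every $\rho>0$ where $\mathcal W\ge0$ we have $b'\ge0$, hence $(\rho^2b)'>0$. It follows from (21) that the inequalities $\rho^2b>4\mu$, $\mathcal W'>0$ and $\mathcal W>0$ hold just after $\rho_1$ and persist for all $\rho>\rho_1$. This contradicts the integrability of $\mathcal W$. Therefore $\mathcal W<0$ on $]0,\infty[$, and $\vartheta$ is decreasing.

iii) For large $\rho$, (20) shows that $\zeta_1\zeta_2$ varies by a bounded factor on $[\rho,\rho+1/\rho]$. With (21) we obtain
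$$-\mathcal W(\rho)\ge\int_\rho^{\rho+1/\rho}\mathcal W'\ge c\,\rho^{N}\zeta_1(\rho)\zeta_2(\rho).$$
Hence $\vartheta'/\vartheta\le-c\rho$, and $\vartheta=O(e^{-c\rho^2/2})$. Finally,
$$\lambda_i'=U_i-\lambda_i^2-\frac{N-1}{\rho}\lambda_i,\qquad\vartheta'=(\lambda_1-\lambda_2)\vartheta .$$
Here $U_i$ is a polynomial in $\rho$ whose coefficients are smooth functions of the bounded quantity $\vartheta$. Starting from (20), an induction shows that every derivative of $\lambda_i$ has polynomial growth, and that every derivative of $\vartheta$ is bounded by $\vartheta$ times a polynomial. Thus $\vartheta$ is negligible, and so is $b-1/d_2$. □
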